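\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{\mathrm{Reg}}

\title{\textsc{An Anti-Folk Theorem for Large Repeated Games with a Designed Monitor and Arbitrarily Patient Players}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study repeated games with $n$ players and $k$ actions, in which the players observe one another only through a public monitor that reports the histogram of play. Adding independent noise to such reports defeats the folk theorem only if the players are not too patient. We construct a monitor with memory that defeats it at \emph{every} discount factor. The monitor depends on neither the payoffs nor the discount factor. Under it, the discounted distribution of play in any Nash equilibrium is an $\eta$-approximate correlated equilibrium of the stage game, even if the players have a mediator. Yet however the players behave, the reports are within $\alpha$ of the truth in all but an expected $e^{-\Omega(n)}$ fraction of periods, for any fixed $k$, $\alpha$ and $\eta$.

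For two actions and small $\alpha$ and $\eta$ we prove two converses. No accurate memoryless monitor has this property, and when mediators are allowed, the smallest possible frequency of errors is $e^{-\Theta(n)}$.
\end{abstract}

\section{Introduction}
Players who meet repeatedly can enforce agreements by threatening to punish whoever breaks them. Under suitable conditions on what they observe, the folk theorem says that patient players can enforce almost anything. Anti-folk theorems for large games point the other way. When there are many players and only a noisy aggregate is observed, one player's deviation is hard to see, and equilibrium play must be close to myopic.

The two kinds of theorem coexist because they take limits in different orders. Pai, Roth and Ullman (2014) show that if signals are $(\epsilon,\gamma)$-differentially private and the discount factor is $\delta$, then equilibrium play is within $\frac{\delta}{1-\delta}(\epsilon+\gamma)$ of myopic. For a histogram of $n$ actions with Gaussian noise of fixed size, this bound is empty once the horizon $1/(1-\delta)$ is of order $n$. The sharper bound of Sugaya and Wolitzky (2023) lasts until horizons of order $n^2$. After that, the players can average the noise away. This leaves a basic question. Does accurate aggregate information, by itself, let a large group enforce agreements if it is patient enough?

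In this paper we show that it does not. We construct a public monitor that reports the histogram of play accurately, whatever the players do, and under which every equilibrium is nearly myopic at every discount factor. ``Nearly myopic'' means that the discounted distribution of play is an approximate correlated equilibrium of the stage game. The same monitor works for all payoffs. It works against private strategies, cheap talk and mediators. For a fixed number of actions, the reporting tolerance and the equilibrium approximation can both be $n^{-1/8}$, with the tolerance exceeded in an expected $\exp(-\Omega(n^{1/8}))$ fraction of periods.

This is a result about design. The monitor sees individual actions, has memory, and is committed to a publicly known rule. It must also be the players' only way of observing one another. One may think of an exchange or a statistical agency that has to publish accurate market totals and does not want them used to police a cartel.

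The result can also be read as a response to a question of Pai, Roth and Ullman, who ask whether something weaker than differential privacy can drive an anti-folk theorem. Accurate histograms cannot be released for much more than $n^2$ periods while each player's whole sequence of actions stays differentially private, with the usual parameters (Bun, Ullman and Vadhan, 2014). But a deviator does not need her actions to be hidden. She only needs to be able to produce the evidence that she would have produced by obeying. We show that this weaker property, which we call deniability, can be maintained forever. Differential privacy is used only for a bounded number of corrections in each of a sequence of longer and longer epochs.

Finally, we show that two features of the monitor are forced, already with two actions. Without memory, the conclusion fails at horizons of order $n^2$. And rare errors are unavoidable if mediators are allowed: a monitor that never errs can give the conclusion up to a horizon exponential in $n$, but not beyond a constant times $4^n$.

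\subsection{Related Work}
Mailath and Samuelson (2006) survey repeated games, and Fudenberg, Levine and Maskin (1994) prove the folk theorem under public monitoring. Green (1980), Sabourian (1990) and Al-Najjar and Smorodinsky (2001) prove anti-folk theorems as $n$ grows with $\delta$ fixed. Pai, Roth and Ullman (2014) introduce differential privacy to this problem and obtain quantitative bounds. We borrow their device of a deviator who continues from a fictitious history in which she obeyed.

The closest quantitative results are by Sugaya and Wolitzky. Their 2023 paper bounds the same discounted gain from deviating that we study, by a term of order $\sqrt{\chi^2/(1-\delta)}$, where $\chi^2$ measures the detectability of a deviation in one period. Their 2026 paper rules out cooperation under player-level noise when the channel capacity per player is much smaller than the discount rate. Both papers concern signals drawn afresh in each period, and both bounds become empty as $\delta\to1$ for fixed $n$.

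Some earlier negative results do hold at all discount factors. Radner, Myerson and Maskin (1986) give a particular partnership game whose public equilibria are uniformly inefficient. P\k{e}ski (2012) obtains stage-game play for strategies with a finite past, under payoff shocks and a condition on private monitoring. Closest in spirit, Sugaya and Wolitzky (2020) consider anonymous games with an uncertain number of commitment types, where a deviator can pass for one more such type. We assume no commitment types or symmetry, and we do not restrict strategies. We choose the monitoring structure instead.

Several of our tools come from elsewhere. Our records are a form of randomized response (Warner, 1965). Our audits use the Laplace mechanism (Dwork et al., 2006) and the sparse vector technique (Dwork et al., 2009). Answering from a hypothesis that is privately corrected only when it is wrong is the method of Roth and Roughgarden (2010), Hardt and Rothblum (2010) and Gupta, Roth and Ullman (2012). Letting a party pretend that a random number was one smaller than it really was is an idea from deniable encryption (Canetti et al., 1997). Our exponential lower bound adapts the reconstruction attack of Dinur and Nissim (2003). Deniability as a protection against coercion appears in receipt-free voting (Benaloh and Tuinstra, 1994) and in the design of whistleblowing policies (Chassang and Padr\'o i Miquel, 2019). Hartline, Long and Zhang (2024) propose low calibrated regret, a close relative of our conclusion, as a regulatory standard for the absence of collusion.

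\section{Preliminaries}\label{sec:prelim}
Periods are indexed by $t=0,1,2,\ldots$. The discount factor is $\delta\in[0,1)$, and period $t$ has weight $w_t=(1-\delta)\delta^t$.

\paragraph{Stage Game}
There are $n\ge2$ players, each with action set $A=\{0,\ldots,k-1\}$, where $k\ge 2$. We write $e_a$ for a standard basis vector. The histogram of a profile $\ba\in A^n$ is $m(\ba)=\frac1n\sum_i e_{a_i}$, and $m^t=m(\ba^t)$ is the histogram in period $t$.

Player $i$'s payoff is $u_i(\ba,s)\in[0,1]$, where $s$ is the public signal defined below. There are two main cases. If $u_i$ depends only on $\ba$, we have an arbitrary stage game whose payoffs are not observed during play. If $u_i$ depends only on $(a_i,s)$, as when $s$ determines a price, then players observe their payoffs.

\paragraph{Monitoring}
A \emph{monitor} has a finite set of signals $S$. At the end of period $t$ it publishes a signal $s^t\in S$, computed from $\ba^0,\ldots,\ba^t$ and its own random coins. The rule is commonly known, and the coins are not observed. Each signal includes a \emph{report} $y^t\in[0,1]^A$. The monitor is \emph{memoryless} if the distribution of $s^t$, given the past and $\ba^t$, is a fixed function of $\ba^t$.

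\paragraph{Histories and Strategies}
Before each period, the players may exchange finitely many private messages with a \emph{mediator}. The mediator follows a fixed randomized rule, which may depend on all earlier messages and signals. This covers public randomization and cheap talk, and a silent mediator gives the ordinary repeated game. A player's history consists of her own actions, her own messages sent and received, and the public signals. Her strategy $\sigma_i$ may depend on this history in any way. The monitor sees no messages, and the mediator sees no actions.

\begin{definition}
Fix a tolerance $\alpha$. The monitor \emph{errs} in period $t$ if $\|y^t-m^t\|_\infty>\alpha$. It is \emph{$(\alpha,\beta)$-accurate} if, for every mediator, every strategy profile and every $T\ge1$, the expected number of errors in the first $T$ periods is at most $\beta T$.
\end{definition}

\begin{remark}
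It matters that accuracy is required for every strategy profile. Reporting the histogram of a fixed secret sample of players would leave most players unmonitored. But patient players could locate the sample, and then make the report false.
\end{remark}

\paragraph{Solution Concepts}
Player $i$'s value is $V_i(\sigma)=\E\sum_t w_tu_i(\ba^t,s^t)$. A profile $\sigma$ is a \emph{$\zeta$-equilibrium} if no player can raise her value by more than $\zeta$ by changing her strategy. An \emph{equilibrium} is a $0$-equilibrium, that is, a Nash equilibrium. Results about all equilibria therefore cover sequential and perfect public equilibria.

\begin{definition}
For a map $\phi:A\to A$, let
\[
\Reg_i(\sigma,\phi)=\E\sum_t w_t\Big[u_i\big((\phi(a_i^t),\ba_{-i}^t),s^t\big)-u_i(\ba^t,s^t)\Big],
\]
where play follows $\sigma$. The \emph{regret} of $\sigma$ is $\max_{i,\phi}\Reg_i(\sigma,\phi)$.
\end{definition}

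Suppose that payoffs depend only on actions. Then regret at most $\eta$ says exactly that the \emph{discounted distribution of play}, $\mu(\ba)=\sum_tw_t\Pr[\ba^t=\ba]$, is an $\eta$-approximate correlated equilibrium of the stage game, in the usual ex ante sense.

We will pass from time averages to discounted averages as follows.

\begin{lemma}\label{lem:abel}
Suppose that $x_t\ge0$ and $\sum_{t<T}x_t\le\kappa T$ for all $T$. If $\omega_0\ge\omega_1\ge\cdots\ge0$ and $\sum_t\omega_t\le1$, then $\sum_t\omega_tx_t\le\kappa$.
\end{lemma}
\begin{proof}
We have $\sum_t\omega_tx_t=\sum_{T\ge1}(\omega_{T-1}-\omega_T)\sum_{t<T}x_t\le\kappa\sum_{T\ge1}T(\omega_{T-1}-\omega_T)=\kappa\sum_t\omega_t$.
\end{proof}

\section{Deniability Yields an Anti-Folk Theorem at Every Discount Factor}
We first explain the idea. The monitor makes a very noisy \emph{record} of each player's action, and forecasts the histogram from the records. A player can ask, through a short sequence of actions, to be recorded in a different \emph{code}. For every deviation $\phi$ there is a code in which she can play $\phi$ almost all the time, while her records have exactly the distribution they would have had if she obeyed.

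There are two obstacles. First, the group could order its members to change codes as often as possible, so that no further change is left for a deviator. The monitor therefore gives each player a random allowance of changes, which only she learns. She can almost always pretend that her allowance is one less than it is. Second, the monitor must decode the records without revealing who uses which code. It therefore ignores the codes when it forecasts, and learns decoders from its own mistakes. The number of mistakes it has to learn from is bounded independently of $n$ and of the number of periods, so it can learn from them privately.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for all $n,k\ge2$ and $\alpha,\eta\in(0,1)$, there is a monitor, depending only on $(n,k,\alpha,\eta)$, with the following properties.
\begin{enumerate}
\item[(i)] It is $(\alpha,\beta)$-accurate for
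\[
\beta=\frac{Ck^6}{\alpha^2\eta^3}\exp\left(-\frac{\alpha^3\eta^4}{Ck^5}\,n\right).
\]
\item[(ii)] For all payoffs, every mediator and every $\delta\in[0,1)$, every equilibrium has regret at most $\eta$. More generally, every $\zeta$-equilibrium has regret at most $\eta+3\zeta$.
\end{enumerate}
\end{theorem}

For fixed $k$, the choice $\alpha=\eta=n^{-1/8}$ gives $\beta=\exp(-\Omega(n^{1/8}))$.

Throughout the proof, $L$ is the power of two in $[17/\eta,34/\eta)$, and
\[
\rho=\frac1{2kL},\qquad \lambda=\frac\rho k,\qquad \tau=\frac\alpha9,\qquad N=\left\lfloor\frac{3kL}{\tau^2\lambda^2}\right\rfloor+1,
\]
\[
\theta=\frac{7NL}{n},\qquad \Lambda=\exp\Big(\frac{\tau}{2\theta}\Big),\qquad M=N\lceil\Lambda\rceil.
\]
Here $L$ bounds a player's allowance, $N$ bounds the number of corrections, $\theta$ is the scale of the noise, and $M$ is the length of the first epoch. Note that $2k^2L^3\le N\le973k^5L^3/\alpha^2$. We write $\mathrm{Lap}(\theta)$ for the distribution with density $e^{-|x|/\theta}/(2\theta)$.

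\subsection{Codes}
Let $X$ be a second copy of $A$, whose elements we call \emph{symbols}.

\begin{definition}
A \emph{code} is a pair $c=(f,\pi)$. Here $\pi:X\to A$ is a bijection, and $f:X\to X$ is a map whose iterates take every symbol to a fixed point. The action $\pi(x)$ \emph{spells} the symbol $x$. A symbol is \emph{free} if $f(x)=x$, and \emph{rationed} otherwise. In the \emph{plain} code, $f$ and $\pi$ are the identity.
\end{definition}

For an action $a=\pi(x)$, define the following vectors in $\mathbb R^X$, where $\one$ is the all-ones vector:
\[
v_c(a)=e_{f(x)}+\frac{e_x-e_{f(x)}}{\rho},\qquad R_c(a)=\frac{1-\lambda}{k}\one+\lambda v_c(a).
\]
The coordinates of $v_c(a)$ sum to $1$, and each is at least $1-1/\rho$. Since $\lambda(1/\rho-1)=(1-\rho)/k\le(1-\lambda)/k$, the vector $R_c(a)$ is a probability distribution. A \emph{record} of $a$ in code $c$ is a symbol $z$ drawn from $R_c(a)$. We rescale it as
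\begin{equation}\label{eq:zhat}
\hat z=\frac1\lambda\Big(e_z-\frac{1-\lambda}k\one\Big),\qquad\text{so that}\qquad \E\hat z=v_c(a)\quad\text{and}\quad\|\hat z\|_2\le\frac1\lambda.
\end{equation}

For example, let $k=2$. In the plain code, the record equals $1$ with probability $\frac{1-\lambda}2+\lambda a$. If instead $f(1)=f(0)=0$, it equals $1$ with probability $\frac{1-\lambda}2+\lambda a/\rho$. A player in the second code who plays $1$ with probability $\rho$ when told to, and otherwise plays $0$, looks just like an obedient player in the plain code.

The next two lemmas show that every code can be decoded, and that the trick in this example is available from every code.

\begin{lemma}\label{lem:decode}
For every code $c$ there is a column-stochastic matrix $D_c\in[0,1]^{A\times X}$ such that $D_cv_c(a)=e_a$ for all $a$.
\end{lemma}
\begin{proof}
Put $D_ce_x=e_{\pi(x)}$ for free $x$. For rationed $x$, put $D_ce_x=\rho e_{\pi(x)}+(1-\rho)D_ce_{f(x)}$. This recursion ends because the iterates of $f$ reach a free symbol, and each column is a probability vector. In both cases $\frac1\rho D_ce_x-\frac{1-\rho}\rho D_ce_{f(x)}=e_{\pi(x)}$, as required.
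\end{proof}

\begin{lemma}\label{lem:cover}
For every code $c$ and every $\phi:A\to A$, there are a code $c^\phi$ and a randomized map $\Gamma_{c,\phi}:A\to A$ with the following properties, for every action $a$ and $\tilde a\sim\Gamma_{c,\phi}(a)$.
\begin{enumerate}
\item[(a)] A record of $\tilde a$ in code $c^\phi$ has distribution $R_c(a)$.
\item[(b)] If $a$ spells a free symbol in $c$, then $\tilde a=\phi(a)$ with probability at least $1-\rho$.
\item[(c)] A symbol that is rationed in $c$ is rationed in $c^\phi$. The action $\tilde a$ spells it in $c^\phi$ if and only if $a$ spells it in $c$.
\item[(d)] If a symbol is free in $c$ and rationed in $c^\phi$, then $\tilde a$ spells it in $c^\phi$ with probability at most $\rho$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $c=(f,\pi)$. Group the free symbols $x$ by the value of $\phi(\pi(x))$. Call the smallest symbol in each group its \emph{leader}, and let $h(x)$ be the leader of the group of $x$. Put $f'=h$ on free symbols and $f'=f$ on rationed symbols. The iterates of $f'$ take every symbol to a leader, and the leaders are its fixed points. Put $\pi'(x)=\phi(\pi(x))$ for each leader $x$. These values are distinct, so $\pi'$ extends to a bijection, which we choose by some fixed rule. Let $c^\phi=(f',\pi')$.

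Let $a=\pi(x)$. If $x$ is rationed in $c$ or is a leader, put $\tilde a=\pi'(x)$. Then $f'(x)=f(x)$, so $v_{c^\phi}(\tilde a)=v_c(a)$. Otherwise, put $\tilde a=\pi'(x)$ with probability $\rho$, and $\tilde a=\pi'(h(x))=\phi(a)$ with probability $1-\rho$. Then
\[
\E v_{c^\phi}(\tilde a)=\rho\Big(e_{h(x)}+\frac{e_x-e_{h(x)}}\rho\Big)+(1-\rho)e_{h(x)}=e_x=v_c(a).
\]
Since $R$ is affine in $v$, this proves (a). Parts (b), (c) and (d) can be read off from the construction.
\end{proof}

A list of maps determines a code by recursion. We let $c(\emptyset)$ be the plain code, and
\begin{equation}\label{eq:list}
c(\psi_1,\psi_2,\ldots,\psi_d)=c(\psi_2,\ldots,\psi_d)^{\psi_1}.
\end{equation}

\subsection{The Monitor}
Epoch $0$ consists of the periods in $[0,M)$. For $j\ge1$, epoch $j$ consists of those in $[ML^{j-1},ML^j)$. The monitor starts afresh in each epoch. The first $N$ periods of an epoch are its \emph{warm-up}, and the others are its \emph{main phase}.

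A \emph{noisy histogram} is $m^t$ plus independent $\mathrm{Lap}(\theta)$ noise in each coordinate. Before any vector is reported, its coordinates are clipped to $[0,1]$ and rounded down to multiples of $\tau$. This keeps the signal set finite, and adds at most $\tau$ to the error.

\paragraph{Warm-up}
In each period the monitor reports a noisy histogram. It reads each player's actions in the last $\log_2L+kL$ periods of the warm-up as a \emph{form}, as follows.
\begin{itemize}
\item The first $\log_2L$ actions give the binary digits of a \emph{pad} $o_i\in\mathbb Z_L$, least significant digit first. Action $0$ is read as $0$, and any other action as $1$.
\item The remaining $kL$ actions give maps $\psi_{i,1},\ldots,\psi_{i,L}:A\to A$, each as a table of $k$ values.
\end{itemize}
Every sequence of actions is a valid form. At the end of the warm-up, the monitor draws independent uniform \emph{allowances} $K_i\in\{0,\ldots,L-1\}$. It adds the numbers $g_i=K_i-o_i\bmod L$ to that period's public signal.

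\paragraph{Codes in the main phase}
Each player has a \emph{depth} $d_i$, initially $K_i$. Her current code is $c_i=c(\psi_{i,1},\ldots,\psi_{i,d_i})$. A \emph{spell} is the set of periods she spends at one depth. At the end of the $r$th period of a spell, the monitor checks whether she has spelled some rationed symbol more than
\[
2\rho r+kL
\]
times during the spell. If she has exceeded this \emph{quota}, her depth falls by one and a new spell begins. The code at depth $0$ is plain and has no rationed symbols, so there are at most $L$ spells. Each player can compute her own current code from her history.

\paragraph{Reports in the main phase}
The monitor keeps a matrix $W_i\in[0,1]^{A\times X}$ for each player, initially zero. In each main-phase period $t$ of epoch $j$ it does the following, before updating depths.
\begin{enumerate}
\item It draws independent records $z_i\sim R_{c_i}(a_i^t)$, and computes the \emph{forecast} $\hat y=\frac1n\sum_iW_i\hat z_i$.
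\item If it has made fewer than $N$ corrections in this epoch, it \emph{audits} with probability $L^{-j}$, using an independent coin. An audit draws a fresh $\nu\sim\mathrm{Lap}(\theta)$, and calls for a \emph{correction} if
\[
\|m^t-\hat y\|_\infty+\nu\ \ge\ 6\tau+\xi .
\]
The variable $\xi\sim\mathrm{Lap}(\theta)$ is drawn at the first audit of the epoch, and is redrawn at the first audit after each correction.
\item If there is no correction, it reports $\hat y$.
\item If there is a correction, it reports a noisy histogram $\tilde m$. Let $\ell$ be the first coordinate that maximizes $|\tilde m_\ell-\hat y_\ell|$, and let $b\in\{-1,1\}$ be the sign of $\tilde m_\ell-\hat y_\ell$. It adds $b\tau\lambda^2\hat z_i$ to row $\ell$ of each $W_i$, and clips the entries to $[0,1]$.
\end{enumerate}

\subsection{Accuracy}
\begin{proposition}\label{prop:acc}
The monitor is $(\alpha,17kN/\Lambda)$-accurate.
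\end{proposition}
\begin{proof}
Fix a mediator and a strategy profile. In a main-phase period, let $\bar m=\frac1n\sum_iD_{c_i}\hat z_i$ be the forecast that the correct decoders would give. Call a period a \emph{mishap} if some Laplace variable drawn in it exceeds $\tau$ in absolute value, or if it is audited and $\|\bar m-m^t\|_\infty>\tau$.

\emph{Step 1: mishaps are rare.}
A period uses at most $k+2$ Laplace variables. Each exceeds $\tau$ in absolute value with probability $e^{-\tau/\theta}=\Lambda^{-2}$. Given the past and $\ba^t$, the vectors $D_{c_i}\hat z_i$ are independent. They have means $e_{a_i^t}$, by \eqref{eq:zhat} and Lemma \ref{lem:decode}, and each coordinate lies in an interval of length $1/\lambda$. Hoeffding's inequality gives
\[
\Pr\big[\|\bar m-m^t\|_\infty>\tau\big]\le2ke^{-2n\tau^2\lambda^2}\le2k\Lambda^{-2},
\]
where we used $\tau/\theta\le n/N\le n\tau^2\lambda^2$. Epoch $j$ has $N$ warm-up periods. It has at most $ML^j$ other periods, each audited with probability at most $L^{-j}$. So it contains a mishap with probability at most
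\begin{equation}\label{eq:mishap}
(N+M)\,4k\Lambda^{-2}\le16kN/\Lambda .
\end{equation}

\emph{Step 2: an epoch has fewer than $N$ corrections before its first mishap.}
(If there is no mishap, this refers to the whole epoch.) Consider the potential $\Phi=\frac1n\sum_i\|W_i-D_{c_i}\|_F^2$, where $\|\cdot\|_F$ is the Frobenius norm. Initially $\Phi\le k$. If $W$ has entries in $[0,1]$ and $D,D'$ are column-stochastic, then
\[
\|W-D'\|_F^2-\|W-D\|_F^2\le\|D'\|_F^2+2\langle W,D\rangle\le3k.
\]
Each player changes code at most $L-1$ times. So changes of code add at most $3k(L-1)$ to $\Phi$ in total.

At a correction before the first mishap, $\|m^t-\hat y\|_\infty\ge4\tau$, and so $b(\tilde m_\ell-\hat y_\ell)\ge3\tau$. Since $|\tilde m_\ell-\bar m_\ell|\le2\tau$, we get $b(\bar m_\ell-\hat y_\ell)\ge\tau$. Clipping cannot increase the distance to $D_{c_i}$. Hence the correction changes $\Phi$ by at most
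\[
2b\tau\lambda^2(\hat y_\ell-\bar m_\ell)+\tau^2\lambda^4\cdot\frac1n\sum_i\|\hat z_i\|_2^2\ \le\ -2\tau^2\lambda^2+\tau^2\lambda^2=-\tau^2\lambda^2 .
\]
As $\Phi\ge0$, there are at most $3kL/(\tau^2\lambda^2)<N$ such corrections.

\emph{Step 3: counting errors.}
Call a main-phase period \emph{poor} if $\|m^t-\hat y\|_\infty\ge8\tau$ and no earlier period of its epoch was a mishap. By Step 2, auditing has not stopped in a poor period. So each poor period of epoch $j$ is audited with conditional probability $L^{-j}$. An audited poor period is either the first mishap or a correction before the first mishap, and there are at most $N$ of these. The expected number of poor periods in epoch $j$ is therefore at most $NL^j$.

Before the first mishap of an epoch, a reported noisy histogram is off by at most $2\tau$. A forecast reported in a period that is not poor is off by at most $9\tau=\alpha$. So an error before the first mishap requires a poor period that is not audited, and epoch $0$ has none. Using \eqref{eq:mishap} for the other errors, the expected number of errors in the first $T$ periods is at most
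\[
\frac{16kN}{\Lambda}T+\sum_{j\ge1:\,ML^{j-1}<T}NL^j\ \le\ \frac{16kN}\Lambda T+\frac{2NL}{M}T\ \le\ \frac{17kN}{\Lambda}T.\qedhere
\]
\end{proof}

\subsection{Deniability}
Let $\Reg_i^j(\sigma,\phi)$ be the part of $\Reg_i(\sigma,\phi)$ that comes from the periods of epoch $j$. The next proposition says that a player can collect almost all of it without being punished. The bound does not depend on the length of the epoch.

\begin{proposition}\label{prop:deny}
Fix any payoffs, mediator, discount factor and strategy profile $\sigma$. For every player $i$, map $\phi$ and epoch $j$, there is a strategy $\sigma_i'$ such that
\[
V_i(\sigma_i',\sigma_{-i})\ge V_i(\sigma)+\Reg_i^j(\sigma,\phi)-5/L.
\]
\end{proposition}
\begin{proof}
Under $\sigma_i'$, the player runs $\sigma_i$ as a simulation. She gives it the true signals and the mediator's messages, and she sends the messages it produces. It produces a \emph{nominal} action $a_i^t$, which she enters into the simulated history. Her \emph{actual} action $\tilde a_i^t$ is chosen as follows.
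\begin{itemize}
\item Outside epoch $j$, she plays $\tilde a_i^t=a_i^t$.
\item In the warm-up of epoch $j$, before the form, she plays $\phi(a_i^t)$.
\item Let $o$ and $\psi_1,\ldots,\psi_L$ be the form written by her nominal actions. With her actual actions she writes the pad $o+1\bmod L$ and the maps $\phi,\psi_1,\ldots,\psi_{L-1}$. This needs no foresight: the $r$th digit of $o+1$ depends only on the first $r$ digits of $o$, and the maps are copied with a delay of $k$ periods.
\item On seeing $g_i$, she computes the nominal allowance $K=g_i+o\bmod L$. In the main phase she tracks the nominal depth, spell and code $c$. These are the ones that the monitor's rules would assign to allowance $K$, the nominal form and the nominal actions. She plays $\tilde a_i^t\sim\Gamma_{c,\phi}(a_i^t)$.
\end{itemize}

Whatever pad is written, $g_i$ is uniform and independent of the past. We may therefore regard the monitor as drawing $g_i$ and computing the allowance from it.

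We compare two experiments, $\mathsf X_0$ and $\mathsf X_1$. In both, player $i$ generates nominal and actual actions as above, and the others follow $\sigma_{-i}$. In both, player $i$'s records in epoch $j$ are drawn from $R_{c^\phi}(\tilde a_i^t)$, where $c$ is her nominal code. The only difference lies in the histogram $m^t$ that is used for noisy histograms and audits in epoch $j$. It is computed from her nominal action in $\mathsf X_0$, and from her actual action in $\mathsf X_1$. In all other respects the monitor follows its rules. We write $\E_0$ and $\E_1$ for expectations in the two experiments, and put
\[
G=\sum_tw_t\,u_i\big((\tilde a_i^t,\ba_{-i}^t),s^t\big)\in[0,1].
\]

\emph{Step 1: $V_i(\sigma_i',\sigma_{-i})\ge\E_1G-2/L$.}
Run $\mathsf X_1$ and the real play of $(\sigma_i',\sigma_{-i})$ with the same randomness. They agree as long as player $i$'s real code is $c^\phi$.

With probability $1-1/L$ we have $K\le L-2$, and then her real allowance is $K+1$. Whenever her nominal depth is $d$ and her real depth is $d+1$, her real code is $c(\phi,\psi_1,\ldots,\psi_d)=c^\phi$, by \eqref{eq:list}. By Lemma \ref{lem:cover}(c), a symbol rationed in $c$ exceeds its nominal and real quotas in the same period, in which case both depths fall together. So the depths continue to differ by one, unless a symbol that is free in $c$ and rationed in $c^\phi$ exceeds its quota.

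Fix a nominal spell of $\mathsf X_1$ and such a symbol. Let $J_r$ be the number of times her actual actions spell it in the first $r$ periods of the spell. By Lemma \ref{lem:cover}(d) and the inequality $1+\rho\le e^\rho$, the process $2^{J_r}e^{-\rho r}$, stopped at the end of the spell, is a nonnegative supermartingale that starts at $1$. If $J_r>2\rho r+kL$, this process exceeds $2^{kL}$. By the maximal inequality, that has probability at most $2^{-kL}$. There are at most $L$ spells and $k$ symbols. So the two plays differ with probability at most $1/L+kL2^{-kL}\le2/L$.

\emph{Step 2: $\E_1G\ge\E_0G-1/L$.}
Generate each random choice from its own independent seed. Condition on all seeds other than those of the Laplace variables of epoch $j$. Let the \emph{transcript} be the list of unrounded noisy histograms and audit outcomes in epoch $j$. The Laplace variables and $m^t$ affect play only through the transcript. So all nominal actions, actual actions, records, forecasts and signals, in all epochs, are the same functions of the transcript in both experiments. In particular, so is $G$.

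Fix a transcript. In each period, the histograms used by the two experiments differ by at most $1/n$ in $\ell_\infty$ and $2/n$ in $\ell_1$. The density of the transcript is a product. It has one factor for each noisy histogram, and one for each \emph{run} of audits that share a value of $\xi$.

There are at most $2N$ noisy histograms. The factor of each differs between the experiments by a ratio of at most $e^{2/(n\theta)}$.

There are at most $N$ runs. We use the standard sparse vector argument. Let $q_1,\ldots,q_r$ be the values of $\|m^t-\hat y\|_\infty$ at the audits of a run in one experiment, and let $q'_1,\ldots,q'_r$ be the values in the other, so that $|q_l-q'_l|\le1/n$. If the run ends in a correction, its factor is the probability of the event
\[
\{q_l+\nu_l<6\tau+\xi\ \text{ for all }l<r,\quad q_r+\nu_r\ge6\tau+\xi\}.
\]
Adding $1/n$ to $\xi$ and $2/n$ to $\nu_r$ maps this event into the corresponding event for $q'$. It changes the density of the noise by a ratio of at most $e^{3/(n\theta)}$. If the run is cut off by the end of the epoch, shifting $\xi$ alone suffices.

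The two densities of the transcript are therefore within a ratio of $e^{7N/(n\theta)}=e^{1/L}$. Their total variation distance is at most $1-e^{-1/L}\le1/L$. Averaging over the seeds proves the step.

\emph{Step 3: $\E_0G\ge V_i(\sigma)+\Reg_i^j(\sigma,\phi)-2/L$.}
In $\mathsf X_0$, her actual actions in epoch $j$ affect play only through her records. By Lemma \ref{lem:cover}(a), each record has conditional distribution $R_c(a_i^t)$. Hence her nominal actions, the others' actions and the signals have exactly the joint distribution that they have under $\sigma$. If $\tilde a_i^t$ were equal to $\phi(a_i^t)$ throughout epoch $j$, then $\E_0G$ would equal $V_i(\sigma)+\Reg_i^j(\sigma,\phi)$. It remains to bound the weight of the periods in which $\tilde a_i^t\ne\phi(a_i^t)$.

Among the first $T$ periods of the epoch, there are three kinds of such periods.
\begin{itemize}
\item Periods of the form. There are at most $2kL$ of them, and they come last among the $N$ warm-up periods. So at most $2kLT/N$ are among the first $T$.
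\item Main-phase periods in which the nominal action spells a rationed symbol. There are none if $T\le N$. In the first $r$ periods of a spell, each of at most $k-1$ rationed symbols is spelled at most $2\rho r+kL+1$ times. Summing over at most $L$ spells gives at most $2(k-1)\rho T+kL(kL+1)T/N$.
\item Main-phase periods in which the nominal action spells a free symbol, but $\tilde a_i^t\neq\phi(a_i^t)$. By Lemma \ref{lem:cover}(b), their expected number is at most $\rho T$.
\end{itemize}
The expected total is at most $(2k\rho+2k^2L^2/N)T\le2T/L$. By Lemma \ref{lem:abel}, applied from the start of the epoch, these periods have expected weight at most $2/L$. This proves the step, and the three steps together prove the proposition.
\end{proof}

\subsection{Completing the Proof}
Whatever the discount factor is, almost all of the weight falls on three epochs.

\begin{proof}[Proof of Theorem \ref{thm:main}]
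We have $N=O(k^5/(\alpha^2\eta^3))$ and $\log\Lambda=\tau n/(14NL)=\Omega(\alpha^3\eta^4n/k^5)$. So (i) follows from Proposition \ref{prop:acc}.

For (ii), let $\sigma$ be a $\zeta$-equilibrium and let $H=1/(1-\delta)$. The epochs with $ML^j\le H/L$ have total weight at most $(1-\delta)H/L=1/L$. The epochs that begin at or after time $LH$ have total weight at most $\delta^{LH}\le e^{-L}\le1/L$. At most three epochs remain: if $ML^j>H/L$, then epoch $j+3$ begins at $ML^{j+2}>LH$. For each of these, Proposition \ref{prop:deny} gives $\Reg_i^j(\sigma,\phi)\le\zeta+5/L$. Hence
\[
\Reg_i(\sigma,\phi)\le 2/L+3(\zeta+5/L)=17/L+3\zeta\le\eta+3\zeta.\qedhere
\]
\end{proof}

If errors are forbidden altogether, the conclusion survives up to an exponential horizon.

\begin{corollary}\label{cor:sure}
Let $n,k,\alpha,\eta$ and $\beta$ be as in Theorem \ref{thm:main}. There is an $(\alpha,0)$-accurate monitor under which, for all payoffs, mediators and discount factors, every equilibrium has regret at most $\eta+8\beta/(1-\delta)$.
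\end{corollary}
\begin{proof}
Run the monitor of Theorem \ref{thm:main}, but replace each erroneous report by the rounded true histogram. Under any profile, play under the two monitors can be coupled to agree until the first error. That error occurs by period $t$ with probability at most $\beta(t+1)$. So values under the two monitors differ by at most $\Delta=\sum_tw_t\beta(t+1)=\beta/(1-\delta)$, and regrets differ by at most $2\Delta$. An equilibrium under the new monitor is thus a $2\Delta$-equilibrium under the old one. Its regret under the new monitor is at most $\eta+6\Delta+2\Delta$.
\end{proof}

\section{Memory and Rare Errors Are Necessary}
We now show that the quantifier ``every discount factor'' cannot be had from a memoryless monitor, or from one that errs much less often. Let $k=2$. Let $G_i$ be the stage game in which
\[
u_i(\ba)=\frac{1-a_i}2+\frac1{2(n-1)}\sum_{j\ne i}a_j,
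\]
and all other players have constant payoffs. Action $0$ is strictly dominant for player $i$, and the others can reward her at no cost.

\begin{theorem}\label{thm:lower}
Let $k=2$, and fix a monitor.
\begin{enumerate}
\item[(a)] Suppose that the expectation of $y^t_1$, given $\ba^t$ and all earlier actions and signals, is a fixed function $\bar y(\ba^t)$, and that $|\bar y(\ba)-m_1(\ba)|\le1/4$ for all $\ba$. If $1/(1-\delta)\ge10^5n^2$, then some repeated game $G_i$ has an equilibrium, without a mediator, whose regret is at least $1/800$.
\item[(b)] Suppose that the monitor is $(1/40,\,2^{-n}/100)$-accurate. If $1/(1-\delta)\ge10^6\cdot4^n$, then some repeated game $G_i$ has an equilibrium, with a mediator, whose regret is at least $1/800$.
\end{enumerate}
\end{theorem}

We give the proof in the appendix. Part (a) covers every memoryless $(\alpha,\beta)$-accurate monitor with $\alpha+\beta\le1/4$. It also covers every monitor whose reports are unbiased after each history.

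Now fix $k=2$, $\alpha\le1/40$ and $\eta<1/800$, and ask for regret at most $\eta$ in all games and with all mediators. By Theorems \ref{thm:main} and \ref{thm:lower}(b), the smallest error frequency at which this is possible for every $\delta$ is $e^{-\Theta(n)}$. By Corollary \ref{cor:sure} (applied with $\eta/2$) and Theorem \ref{thm:lower}(b), the longest horizon up to which it is possible with no errors is $e^{\Theta(n)}$.

\section{Examples of Games with Deniable Monitoring}
In this section the monitor is that of Theorem \ref{thm:main}, and each conclusion holds for every discount factor, mediator and equilibrium. By Lemma \ref{lem:abel},
\begin{equation}\label{eq:avg}
\E\sum_tw_t\|y^t-m^t\|_\infty\le\alpha+\beta.
\end{equation}

\subsection{Cournot Competition}
We adapt the market of Green and Porter (1984), replacing demand shocks by the monitor. Each action $a$ is a quantity $q(a)\in[0,1]$, which costs firm $i$ an amount $C_i(a)\in[0,1]$. Inverse demand $P:[0,\infty)\to[0,1]$ is nonincreasing and $B$-Lipschitz. The price in period $t$ is $p_t=P(\hat Q_t)$, where $\hat Q_t=\sum_aq(a)y_a^t$ is reported output per firm. Firm $i$ earns $p_tq(a_i^t)-C_i(a_i^t)$, so firms observe both prices and their own profits.

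A \emph{competitive equilibrium} consists of a price $p^*$ and, for each firm, a lottery over the actions that maximize $p^*q(a)-C_i(a)$. It must satisfy $p^*=P(Q^*)$, where $q_i^*$ is firm $i$'s expected quantity and $Q^*=\frac1n\sum_iq_i^*$. One exists by Kakutani's theorem.

\begin{corollary}
In every equilibrium of the repeated market,
\[
\E\sum_tw_t(p_t-p^*)^2\le B\big(2\eta+k(\alpha+\beta)\big).
\]
\end{corollary}
\begin{proof}
Profits lie in $[-1,1]$, so regret measured in profits is at most $2\eta$. Firm $i$'s competitive lottery is optimal at price $p^*$. So at price $p_t$, switching from $a_i^t$ to this lottery gains at least $(p_t-p^*)(q_i^*-q(a_i^t))$. Apply the regret bound to constant maps $\phi$, and average over the lottery and over firms. With $Q_t=\frac1n\sum_iq(a_i^t)$, this gives
\[
\E\sum_tw_t(p_t-p^*)(Q^*-Q_t)\le2\eta.
\]
By \eqref{eq:avg}, replacing $Q_t$ by $\hat Q_t$ adds at most $k(\alpha+\beta)$. Finally, $(p_t-p^*)^2\le B(p_t-p^*)(Q^*-\hat Q_t)$, because $P$ is nonincreasing and $B$-Lipschitz.
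\end{proof}

With $\alpha=\eta=n^{-1/8}$ and fixed $k$ and $B$, prices approach the competitive level as $n$ grows, uniformly in $\delta$. The monitor needs no knowledge of costs.

\subsection{Anonymous Games}
Suppose that player $i$ receives and observes $U_i(a_i^t,y^t)\in[0,1]$, where $U_i$ is $B$-Lipschitz in its second argument for $\|\cdot\|_\infty$. One player moves the histogram by at most $1/n$. So by \eqref{eq:avg}, the discounted distribution of play is an $(\eta+B(2\alpha+2\beta+1/n))$-approximate correlated equilibrium of the noiseless game with payoffs $U_i(a_i,m(\ba))$.

For instance, consider the public goods game with $k=2$ and $U_i=(1-\kappa)y_1+\kappa(1-a_i)$, where $0<\kappa<1/2$. Taking $\phi\equiv0$ shows that each player contributes with discounted frequency at most $\eta/\kappa$.

\subsection{The Price of Anarchy}
Suppose that payoffs depend only on actions. Let $\bar u=\frac1n\sum_iu_i$, and let $\ba^*$ maximize $\bar u$. Following Roughgarden (2015), the game is $(\lambda_0,\mu_0)$-smooth, with $\mu_0\ge0$, if $\frac1n\sum_iu_i(a_i^*,\ba_{-i})\ge\lambda_0\bar u(\ba^*)-\mu_0\bar u(\ba)$ for all $\ba$. Taking $\phi\equiv a_i^*$ for each player shows that every equilibrium of the repeated game has average value at least $(\lambda_0\bar u(\ba^*)-\eta)/(1+\mu_0)$. Thus smoothness bounds for the stage game carry over to the repeated game, up to an additive $\eta$.

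\section{Conclusions and Open Questions}
Patience and accurate aggregate information are not enough for a folk theorem. A monitor with memory can tell a large group almost exactly what it is doing, while leaving each member able to deviate and produce the evidence of obedience. If the players observe nothing else, their discounted play is an approximate correlated equilibrium of the stage game, however patient they are.

Several questions remain. Our conclusion concerns the discounted distribution of play, whereas the fixed-$\delta$ theorems of Pai, Roth and Ullman hold history by history. Can an accurate monitor force public equilibria to be near a Nash equilibrium of the stage game in most periods, uniformly in $\delta$? Our constants make the accuracy guarantee meaningful only for very large $n$, and we have not optimized the exponent $1/8$. What is the best trade-off between $\alpha$, $\eta$, $k$ and $n$? Theorem \ref{thm:lower}(b) uses a mediator, and we do not know whether errors are necessary without one. Finally, our monitor is deliberately engineered. It would be interesting to know whether any persistent uncertainty found in real markets has the same effect.

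\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt \parsep=1pt}
\item Al-Najjar, N., and R. Smorodinsky (2001). Large nonanonymous repeated games. \emph{Games and Economic Behavior} 37.
\item Benaloh, J., and D. Tuinstra (1994). Receipt-free secret-ballot elections. \emph{STOC}.
\item Bun, M., J. Ullman, and S. Vadhan (2014). Fingerprinting codes and the price of approximate differential privacy. \emph{STOC}.
\item Canetti, R., C. Dwork, M. Naor, and R. Ostrovsky (1997). Deniable encryption. \emph{CRYPTO}.
\item Chassang, S., and G. Padr\'o i Miquel (2019). Crime, intimidation, and whistleblowing: A theory of inference from unverifiable reports. \emph{Review of Economic Studies} 86.
\item Dinur, I., and K. Nissim (2003). Revealing information while preserving privacy. \emph{PODS}.
\item Dwork, C., F. McSherry, K. Nissim, and A. Smith (2006). Calibrating noise to sensitivity in private data analysis. \emph{TCC}.
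\item Dwork, C., M. Naor, O. Reingold, G. Rothblum, and S. Vadhan (2009). On the complexity of differentially private data release. \emph{STOC}.
\item Fudenberg, D., D. Levine, and E. Maskin (1994). The folk theorem with imperfect public information. \emph{Econometrica} 62.
\item Green, E. (1980). Noncooperative price taking in large dynamic markets. \emph{Journal of Economic Theory} 22.
\item Green, E., and R. Porter (1984). Noncooperative collusion under imperfect price information. \emph{Econometrica} 52.
\item Gupta, A., A. Roth, and J. Ullman (2012). Iterative constructions and private data release. \emph{TCC}.
\item Hardt, M., and G. Rothblum (2010). A multiplicative weights mechanism for privacy-preserving data analysis. \emph{FOCS}.
\item Hartline, J., S. Long, and C. Zhang (2024). Regulation of algorithmic collusion. arXiv:2401.15794.
\item Mailath, G., and L. Samuelson (2006). \emph{Repeated Games and Reputations}. Oxford University Press.
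\item Pai, M., A. Roth, and J. Ullman (2014). An anti-folk theorem for large repeated games with imperfect monitoring. arXiv:1402.2801.
\item P\k{e}ski, M. (2012). An anti-folk theorem for finite past equilibria in repeated games with private monitoring. \emph{Theoretical Economics} 7.
\item Radner, R., R. Myerson, and E. Maskin (1986). An example of a repeated partnership game with discounting and with uniformly inefficient equilibria. \emph{Review of Economic Studies} 53.
\item Roth, A., and T. Roughgarden (2010). Interactive privacy via the median mechanism. \emph{STOC}.
\item Roughgarden, T. (2015). Intrinsic robustness of the price of anarchy. \emph{Journal of the ACM} 62.
\item Sabourian, H. (1990). Anonymous repeated games with a large number of players and random outcomes. \emph{Journal of Economic Theory} 51.
\item Sugaya, T., and A. Wolitzky (2020). A few bad apples spoil the barrel: An anti-folk theorem for anonymous repeated games with incomplete information. \emph{American Economic Review} 110.
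\item Sugaya, T., and A. Wolitzky (2023). Monitoring versus discounting in repeated games. \emph{Econometrica} 91.
\item Sugaya, T., and A. Wolitzky (2026). Repeated games with many players. Manuscript, April 2026.
\item Warner, S. (1965). Randomized response: A survey technique for eliminating evasive answer bias. \emph{Journal of the American Statistical Association} 60.
\end{list}}

\appendix
\section*{APPENDIX}
\begin{proof}[\textsc{Proof of Theorem \ref{thm:lower}}]
We write $y^t$ for $y_1^t$, the reported share of action $1$. Since $1-\delta\le1/20$, we can choose $T$ such that $\kappa=1-\delta^T$ lies in $[1/20,1/10]$. For $t<T$ let $\omega_t=w_t/\kappa$. These weights sum to $1$, and $\sum_t\omega_t^2\le\omega_0\le20(1-\delta)$. All sums over $t$ below are over $t<T$.

Both equilibria take the form of a \emph{test} of player $i$ in the game $G_i$. For $T$ periods the other players follow specified strategies. After that they all play $1$ forever if she has passed, and $0$ forever if she has not. They are indifferent, so any best response of player $i$ completes an equilibrium.

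Player $i$ optimally plays $0$ from period $T$ on. Her value is then a number in $[0,\kappa]$ plus $(1-\kappa)(1+\Pr[\text{pass}])/2$. Her problem is finite, so a best response exists. Since $2\kappa/(1-\kappa)\le2/9$,
\begin{equation}\label{eq:pass}
\Pr[\text{pass}\mid\text{a best response}]\ \ge\ \Pr[\text{pass}\mid\text{any other strategy}]-2/9.
\end{equation}
Let $F_i=\E\sum_t\omega_ta_i^t$ under her best response. Her regret for $\phi\equiv0$ is $\kappa F_i/2\ge F_i/40$. So it suffices to find a test with $F_i\ge1/20$.

\medskip
\emph{Part (a).}
Move from the profile $(0,\ldots,0)$ to $(1,\ldots,1)$, one player at a time. In total $\bar y$ rises by at least $1/2$. So there are $i$ and $\ba_{-i}$ with $\Delta:=\bar y(1,\ba_{-i})-\bar y(0,\ba_{-i})\ge1/(2n)$. The others play $\ba_{-i}$ for $T$ periods, and player $i$ passes if $\sum_t\omega_ty^t\ge\bar y(0,\ba_{-i})+\Delta/2$.

Under any strategy of player $i$,
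\[
\sum_t\omega_ty^t=\bar y(0,\ba_{-i})+\Delta\sum_t\omega_ta_i^t+Z,
\]
where $Z$ is a sum of martingale differences and $\E Z^2\le\frac14\sum_t\omega_t^2\le5(1-\delta)$. By Chebyshev's inequality, $\Pr[|Z|\ge\Delta/4]\le320n^2(1-\delta)\le1/100$. So always playing $1$ passes with probability at least $0.99$. Passing with $|Z|<\Delta/4$ requires $\sum_t\omega_ta_i^t\ge1/4$. By \eqref{eq:pass}, a best response does this with probability at least $0.98-2/9>3/4$. Hence $F_i\ge3/16$.

\medskip
\emph{Part (b).}
In each period $t<T$, the mediator draws a uniform $r^t\in\{0,1\}^n$ and privately recommends $r_j^t$ to player $j$. For $r\in\{0,1\}^n$ and a set $O$ of players, define
\[
Y(r)=2^n\sum_t\omega_t\,y^t\,\one[r^t=r],\qquad d(O)=\max_r\Big|Y(r)-\frac1n\sum_{j\in O}r_j\Big|.
\]
The mediator computes a set $\hat O$ that minimizes $d$, breaking ties by a fixed rule. Let $O$ be any set. Taking $r$ to be the indicator of $O\setminus\hat O$, and then of $\hat O\setminus O$, shows that
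\begin{equation}\label{eq:recon}
|O\triangle\hat O|/n\le2\big(d(O)+d(\hat O)\big)\le4d(O).
\end{equation}

Consider the following auxiliary game with $T$ periods. Each player independently and privately becomes \emph{obedient} or \emph{strategic}, with probability $1/2$ each. Let $O$ now be the set of obedient players, who must follow their recommendations. A strategic player $j$ chooses her actions, and receives the value she would get in $G_j$ under the test that she passes if $j\in\hat O$. This game is finite and has perfect recall, so it has a Nash equilibrium in behavior strategies. Fix one. Let $F_j=\E[\sum_t\omega_ta_j^t\mid j\notin O]$ and $\bar F=\frac1n\sum_jF_j$.

A strategic player could imitate an obedient one. By \eqref{eq:pass},
\[
\Pr[j\in\hat O\mid j\notin O]\ge\Pr[j\in\hat O\mid j\in O]-2/9.
\]
So each player is misclassified with probability at least $\frac12\cdot\frac79$. By \eqref{eq:recon},
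\begin{equation}\label{eq:dlow}
\E\,d(O)\ge7/72.
\end{equation}

We now bound $\E\,d(O)$ from above. Let $\mathcal F_t$ consist of $O$ and all recommendations, actions and signals before period $t$. Put $\bar Y(r)=\sum_t\omega_t\E[y^t\mid\mathcal F_t,r^t=r]$. For each $r$, the difference $Y(r)-\bar Y(r)$ is a sum of martingale differences, with second moment at most $2^n\sum_t\omega_t^2$. Summing over $r$ gives
\[
\E\max_r|Y(r)-\bar Y(r)|\le\sqrt{20\cdot4^n(1-\delta)}\le1/100.
\]
Player $j$ sees only her own recommendation, so $\Pr[a_j^t=1\mid\mathcal F_t,r^t=r]\le2\Pr[a_j^t=1\mid\mathcal F_t]$. Similarly, conditioning on $r^t=r$ multiplies the probability of an error by at most $2^n$. Hence, for every $r$,
\[
\Big|\bar Y(r)-\frac1n\sum_{j\in O}r_j\Big|\le\frac1{40}+2^n\sum_t\omega_t\Pr[\text{error at }t\mid\mathcal F_t]+\frac2n\sum_{j\notin O}\sum_t\omega_t\Pr[a_j^t=1\mid\mathcal F_t].
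\]
The right side does not depend on $r$. Its second term has expectation at most $1/100$, by accuracy and Lemma \ref{lem:abel}. Its third term has expectation $\bar F$. So $\E\,d(O)\le0.045+\bar F$. Together with \eqref{eq:dlow}, this gives $\bar F\ge1/20$.

Choose $i$ with $F_i\ge1/20$. In the repeated game $G_i$, let each other player privately draw a type and follow the auxiliary equilibrium for $T$ periods. The mediator then announces whether $i\in\hat O$. Player $i$ faces exactly the problem of her strategic type in the auxiliary game. So that type's strategy, followed by action $0$ forever, is a best response. This is the required test.
\end{proof}

\end{document}
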